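# Optimal Quantizers Use Every Codeword: A Pointwise Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantizer that minimizes information loss uses its whole codebook, but a quantizer that uses its whole codebook need not minimize information loss. This is the main theorem of *A Unifying View of Vector, Product and Scalar Quantization*, where the loss is conditional entropy or mean squared error. We give a short proof for both losses. The forward direction gives an idle label to a suitable set, which improves the loss point by point. Applying that direction to the constant quantizer then shows that the converse fails, for every non-atomic source and every codebook size $K\ge2$. We also give short proofs of the paper's error bounds for vector, product and scalar quantization. One of their stated constants, $1/4$, is false, and we replace it by the best possible constant, $2/(\pi e)$.

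## 1 Introduction

Discrete tokenizers often leave codewords unused, and a common remedy is to move the idle ones (Dhariwal et al., 2020). Our source paper (Anonymous, n.d.) argues that loss is a more basic objective than utilization. Its argument rests on its Proposition 1, for conditional entropy, and on the squared-error forms of that result, its Propositions 4 and 5. We call these three statements together the main theorem.

First, we prove that minimizers have full utilization. Each loss is the expectation of an explicit function of the input. One relabeling lowers that function on a set of positive probability and leaves it unchanged almost everywhere else.

Second, we deduce that the converse fails. By the first part, the constant quantizer is not optimal. Giving its idle labels to tiny sets makes its utilization 100% and hardly changes its loss.

Third, we treat the source's comparison of vector, product and scalar quantization (VQ, PQ and SQ), which is independent of the main theorem.

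The contributions are:

1. **A Shorter Proof of the Main Theorem.** One relabeling and one limit replace four separate arguments, and give a stronger converse (Appendix A).
2. **Complete Proofs of the Error Bounds.** Each bound is proved with a better constant, except for one that we disprove and correct (Appendices B and C).

## 2 Background

### 2.1 Quantizers and Utilization

Let $X$ have law $P$ on a measurable space $(\mathcal X,\mathcal F)$. A *quantizer* is a measurable map $f:\mathcal X\to\{1,\dots,K\}$, and its *cells* are the sets $f^{-1}(k)$. A label is *idle* if its cell has probability zero. The *utilization* $\mathrm U(f)$ is the fraction of labels that are not idle. We write $f_0\equiv1$ for the constant quantizer.

### 2.2 Classical Quantization Theory

For squared error, it is classical that optimal quantizers use all $K$ codewords when the source has a finite second moment and at least $K$ support points (Graf & Luschgy, 2000, Section 4; see also Liu & Pagès, 2020, Proposition 1.1). The shortest earlier proof we know picks a support point outside the codebook and makes it a codeword. It then uses the triangle inequality on a small ball around that point (see Pagès, 2018, Chapter 5). The idea of inserting one codeword while fixing the others comes from this argument.

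For entropy, we use the standard fact that the output entropy of a deterministic quantizer equals the mutual information between input and output (e.g., Messerschmitt, 1971).

### 2.3 Visual Tokenization

Fang et al. (2025, Appendix D) observe by example that one codeword can dominate a fully utilized codebook. Our converse takes this observation to its limit.

Fang et al. (2026), evidently a later version of the source paper, state the squared-error theorem under two hypotheses: zero distortion is unattainable, and every set of positive probability and positive conditional variance splits into parts with different means. They also change the worst-case constants from $1/4$ and $8$ to $1/8$ and $4$. Our proofs cover these statements too.

## 3 On the Existing Proofs

**Challenges.** The source paper splits a cell and compares averages over the old and new partitions. Strict improvement then needs its own justification. For squared error it can fail: splitting the uniform law on $[-1,1]$ according to whether $|x|<1/2$ leaves both centroids at zero. The converse is handled by two unrelated examples. The entropy example has four atoms, so it lies outside the hypothesis of the forward direction.

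**Solutions.** We compare integrands, so strictness is immediate. For squared error, we choose the new codeword first and give it exactly the points that prefer it. Countability supplies a codeword that a set of positive probability prefers, so the support, ball and triangle inequality of the classical proof are also unnecessary.

Table 1: What each step uses.

| Step | Source paper | This paper |
|---|---|---|
| Forward, entropy | Strict decrease of conditional entropy under refinement | The logarithm is increasing |
| Forward, squared error | Centroids, total variance, and a split with distinct means | $\mathbb Q^d$ is countable and dense |
| Converse, both losses | Enumeration on four points, and a separate cluster example | The forward direction at $f_0$, and a limit |

## 4 A Pointwise Perspective

### 4.1 The Two Losses

**Definition 1 (Conditional entropy).** Let $P$ have density $\rho$ with respect to a $\sigma$-finite measure $\mu$, with $\mathcal H(X)=-\mathbb E\log\rho(X)$ finite. Put $\mathcal L(f)=\mathcal H(X\mid f(X))$, with entropy again taken relative to $\mu$.

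Let $p_f(x)$ be the probability of the cell containing $x$. The conditional density on a cell $C$ of positive probability is $\rho/P(C)$, so

$$
\mathcal L(f)=-\mathbb E\log\frac{\rho(X)}{p_f(X)}=\mathcal H(X)+\mathbb E\log p_f(X). \tag{1}
$$

Lebesgue measure gives differential entropy, and counting measure gives Shannon entropy. The choice $\mu=P$ is available for every source and gives $\mathcal L(f)=-\mathcal I(X;f(X))$.

**Definition 2 (Squared error).** Let $\mathcal X\subseteq\mathbb R^d$, let $\mathcal F$ contain its Borel sets, and let $\mathbb E\|X\|^2<\infty$. Put

$$
\mathcal E(f)=\min_{\widehat x:\{1,\dots,K\}\to\mathbb R^d}\mathbb E\|X-\widehat x(f(X))\|^2 .
$$

The source leaves the two finiteness conditions implicit. Without them, the losses are undefined or all quantizers tie at an infinite value.

### 4.2 Loss Minimization and Codebook Utilization

We use the source's hypothesis.

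**Assumption 1** (Non-atomicity). *Every measurable set of positive probability contains two disjoint measurable sets of positive probability.*

**Proposition 1** (Main theorem). *Let $J$ be either $\mathcal L$ or $\mathcal E$, and let Assumption 1 hold.*

*(a) If $\mathrm U(f)<1$, then some quantizer $f'$ has $J(f')<J(f)$. Hence every minimizer of $J$ has full utilization.*

*(b) For every $K\ge2$, there are quantizers $g_n$ with $\mathrm U(g_n)=1$ and*

$$
J(g_n)\longrightarrow J(f_0)>\inf_f J(f).
$$

*In particular, $g_n$ is not a minimizer once $n$ is large.*

The proof is in Appendix A. The case $J=\mathcal L$ gives the source's Proposition 1, and $J=\mathcal E$ gives its Propositions 4 and 5. Part (b) also shows that full utilization is compatible with a loss arbitrarily close to that of total collapse. The condition $K\ge2$ is necessary, since there is only one quantizer when $K=1$.

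### 4.3 Error Bounds for Optimal VQ, PQ, and SQ

Let $\mathcal P$ be the set of laws on $[-1,1]^d$. Write $\mathcal E^*_{\rm VQ}(P,K)$ for the infimum of $\mathbb E\operatorname{dist}(X,\phi)^2$ over codebooks $\phi\subset\mathbb R^d$ with at most $K$ points. For $\mathcal E^*_{\rm PQ}(P,K,M)$, the codebook must be a product $\phi_1\times\dots\times\phi_M$ over $M$ nonempty blocks of coordinates. The case $M=d$ is $\mathcal E^*_{\rm SQ}(P,K)$. These classes are nested, so $\mathcal E^*_{\rm VQ}\le\mathcal E^*_{\rm PQ}\le\mathcal E^*_{\rm SQ}$.

**Proposition 2.** *For all $d,K\ge1$,*

$$
\frac{2}{\pi e}\,\frac{d}{K^{2/d}}\le\sup_{P\in\mathcal P}\mathcal E^*_{\rm VQ}(P,K)\le\sup_{P\in\mathcal P}\mathcal E^*_{\rm SQ}(P,K)\le\frac{4d}{K^{2/d}} .
$$

*If $2/(\pi e)$ is replaced by any larger constant, the first inequality fails for $K=d^d$ and all large $d$.*

The proof is in Appendix B. Since $2/(\pi e)=0.234\ldots$, the source's lower bound, stated with constant $1/4$ for all $K\ge2^d$, is false. Its conclusion that all three worst-case errors have order $d/K^{2/d}$ stands.

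**Proposition 3.** *Let $K\ge1$. If $P\in\mathcal P$ is supported on a subspace of dimension $s\ge1$, then*

$$
\mathcal E^*_{\rm VQ}(P,K)\le 4ds\,K^{-2/s}.
$$

*If $P$ is uniform on the diagonal $\{(t,\dots,t):|t|\le1\}$, then*

$$
\mathcal E^*_{\rm PQ}(P,K,M)\ge\frac M3K^{-2/M}\quad(1\le M\le d),
\qquad
\mathcal E^*_{\rm SQ}(P,K)\ge\frac d3K^{-2/d}.
$$

The proof is in Appendix C. The source states these bounds with constants $8$ and $1/4$.

## 5 Conclusion

Under either loss, an idle label can help some inputs at no cost to the others. This proves that minimizers have full utilization. It also refutes the converse, because fully utilized quantizers approximate the constant one.

## References

Anonymous (n.d.). A unifying view of vector, product and scalar quantization: An information-theoretic perspective. Manuscript.

P. Dhariwal, H. Jun, C. Payne, J. W. Kim, A. Radford, and I. Sutskever (2020). Jukebox: A generative model for music. arXiv:2005.00341.

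X. Fang et al. (2025). Enhancing vector quantization with distributional matching: A theoretical and empirical study. arXiv:2506.15078.

X. Fang, W. Mou, Y. Yuan, D. Kong, and T. G. J. Rudner (2026). A unified rate-distortion perspective on vector, product, and scalar quantization. arXiv:2609.02107.

S. Graf and H. Luschgy (2000). *Foundations of Quantization for Probability Distributions*. Lecture Notes in Mathematics 1730, Springer.

Y. Liu and G. Pagès (2020). Convergence rate of optimal quantization and application to the clustering performance of the empirical measure. *Journal of Machine Learning Research* 21. arXiv:1811.08351.

D. G. Messerschmitt (1971). Quantizing for maximum output entropy. *IEEE Transactions on Information Theory* 17(5), 612.

G. Pagès (2018). *Numerical Probability: An Introduction with Applications to Finance*. Springer.

C. E. Shannon (1959). Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, Part 4, 142–163.

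P. L. Zador (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory* 28(2), 139–149.

# Appendix

## A Proof of Proposition 1

*Proof.* **Part (a).** Let $j$ be an idle label of $f$, and disregard its null cell. Put $f'=j$ on a set $A$ and $f'=f$ elsewhere, where $A$ is chosen as follows.

*For $\mathcal L$.* By Assumption 1, some cell $C$ has a subset $A$ with $0<P(A)<P(C)$. Then $p_{f'}<p_f$ on $C$, and $p_{f'}=p_f$ elsewhere. By (1), $\mathcal L(f')<\mathcal L(f)$.

*For $\mathcal E$.* Let $q=\widehat x\circ f$, where $\widehat x$ attains $\mathcal E(f)$. Points are null and $q$ takes finitely many values, so the set

$$
\{x:q(x)\ne x\}=\bigcup_{c\in\mathbb Q^d}\{x:\|x-c\|<\|x-q(x)\|\}
$$

has positive probability. So does one of the countably many sets on the right. Take that set as $A$, and decode $j$ as the corresponding $c$. The error falls at every point of $A$ and is unchanged elsewhere, so $\mathcal E(f')<\mathcal E(f)$.

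**Part (b).** Since $\mathrm U(f_0)=1/K<1$, part (a) gives $J(f_0)>\inf J$.

Apply Assumption 1 repeatedly, keeping the lighter set each time. This gives $\mathcal X=B_0\supset B_1\supset\cdots$ with $0<P(B_{n+1})\le P(B_n)/2$. Put

$$
g_n=1+\mathbf 1_{B_{n+1}}+\dots+\mathbf 1_{B_{n+K-1}} .
$$

All $K$ cells have positive probability, and the first cell $C_n=\mathcal X\setminus B_{n+1}$ increases to a set of probability one.

Since $p\log p\to0$ as $p\to0$ or $p\to1$, equation (1) gives $\mathcal L(g_n)\to\mathcal H(X)=\mathcal L(f_0)$.

A decoder may ignore the label, so $\mathcal E(g_n)\le\mathcal E(f_0)$. Counting only the error on $C_n$, and using dominated convergence,

$$
\mathcal E(g_n)\ge\min_c\int_{C_n}\|x-c\|^2dP
=\int_{C_n}\|x\|^2dP-\frac{\big\|\int_{C_n}x\,dP\big\|^2}{P(C_n)}
\longrightarrow\mathbb E\|X\|^2-\|\mathbb EX\|^2=\mathcal E(f_0).\qquad\square
$$

**Remark 1 (Atoms).** For $\mathcal E$, part (a) uses only $\mathcal E(f)>0$. It therefore proves the version of Fang et al. (2026) without using their splitting hypothesis. For $\mathcal L$, it uses only that one cell can be split. By pigeonhole, this also holds for discrete sources with at least $K$ points of positive mass.

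**Remark 2 (A one-line converse).** The source proves the converse only for particular distributions with $K=2$. For that statement, one example serves both losses. Cutting the uniform law on $[0,1]$ at $t\in(0,1)$ gives

$$
\mathrm U=1,\qquad \mathcal L=t\log t+(1-t)\log(1-t),\qquad \mathcal E=\frac{t^3+(1-t)^3}{12},
$$

and every $t\ne1/2$ is strictly worse than $t=1/2$.

## B Proof of Proposition 2

The upper bound uses a grid, as in the source. The lower bound is the Shannon (1959) bound, derived here from Jensen's inequality. Sharpness uses random coding in the manner of Zador (1982).

**Upper bound.** Let $n=\lfloor K^{1/d}\rfloor\ge K^{1/d}/2$. In each coordinate, use the midpoints of $n$ equal subintervals of $[-1,1]$. There are $n^d\le K$ codewords, and every point of the cube has squared error at most $d/n^2\le4dK^{-2/d}$.

**Lower bound.** Let $X$ be uniform on the cube and let $|\phi|\le K$. Put $D=\mathbb E\operatorname{dist}(X,\phi)^2>0$ and $t=d/(2D)$. By Jensen's inequality,

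$$
e^{-d/2}\le\mathbb E\,e^{-t\operatorname{dist}(X,\phi)^2}
\le\sum_{c\in\phi}2^{-d}\int_{\mathbb R^d}e^{-t\|x-c\|^2}dx
\le K\Big(\frac{\pi D}{2d}\Big)^{d/2}.
$$

Rearranging gives $D\ge\frac2{\pi e}dK^{-2/d}$.

**Sharpness.** Fix $b>2/(\pi e)$, and put $K=d^d$ and $r=\sqrt{b/d}$. Draw $K$ independent uniform points from $[-1-r,1+r]^d$. For any $x\in[-1,1]^d$, each draw lies within distance $r$ of $x$ with probability

$$
\theta=\frac{v_dr^d}{(2+2r)^d},\qquad v_d=\frac{\pi^{d/2}}{\Gamma(d/2+1)} .
$$

Stirling's formula gives $\sqrt d\,v_d^{1/d}\to\sqrt{2\pi e}$. Hence $(K\theta)^{1/d}\to\sqrt{\pi eb/2}>1$, so $K\theta$ grows exponentially in $d$.

Form $\phi$ by clipping the coordinates of the draws to $[-1,1]$. Clipping increases no distance to $x$, and afterwards every squared distance to $x$ is at most $4d$. Thus, uniformly in $x$,

$$
\mathbb E_\phi\operatorname{dist}(x,\phi)^2\le r^2+4d\,e^{-K\theta}=\frac{b+o(1)}d=(b+o(1))\,dK^{-2/d}.
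$$

Integrating over $x$ shows that every $P\in\mathcal P$ has a codebook meeting this bound. Since $b>2/(\pi e)$ was arbitrary, the claim follows. $\square$

## C Proof of Proposition 3

We keep the source's change of basis and its diagonal example.

**Upper bound.** Since $\|X\|\le\sqrt d$, its coordinates in an orthonormal basis of the subspace lie in $[-\sqrt d,\sqrt d]^s$. The $s$-dimensional grid of Appendix B, scaled by $\sqrt d$, has squared error at most $4dsK^{-2/s}$.

**Lower bound.** Write $X=(T,\dots,T)$ with $T$ uniform on $[-1,1]$. If $S\subset\mathbb R$ has at most $n$ points, then $\mathbb P(\operatorname{dist}(T,S)\le r)\le nr$, so

$$
\mathbb E\operatorname{dist}(T,S)^2\ge\int_0^{1/n}2r(1-nr)\,dr=\frac1{3n^2}.
$$

In block $m$ of a product codebook, the first coordinate takes at most $n_m=|\phi_m|$ values. Count only these $M$ coordinates. By the AM–GM inequality and $\prod_m n_m\le K$, the error is at least

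$$
\sum_{m=1}^M\frac1{3n_m^2}\ge\frac M3K^{-2/M}.
$$

Taking $M=d$ gives the bound for SQ. $\square$

## D Limitations

The forward direction for squared error is classical, and its classical proof is already short, so the saving on that step is modest. The larger saving is in the theorem as a whole, where both losses share one relabeling and the converse follows from the forward direction. Our comparison with Fang et al. (2026) concerns their statements, not their proofs. We do not claim that the constants $4$ and $1/3$ are optimal, and we do not address the source's empirical claims.
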